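\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem*{result}{Informal result}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Stein transport without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein transport carries particles from the prior to the posterior by solving a kernel ridge regression problem at each temperature. We determine how the cost of this approach scales with the dimension $d$. We consider well-conditioned log-concave posteriors with analytic potentials, which include Bayesian logistic regression with a dense design. For these, a weighted and adjusted form of Stein transport with the Gaussian kernel returns a transport map with total variation error $\eps$ from $d^{O(\log^2(d/\eps))}$ likelihood evaluations. We also prove that the exponent is optimal, up to a constant factor, among all algorithms that return an approximation of the posterior distribution. The main device is a linear penalty on the intercept of the regression. It acts as an implicit step of Stein variational gradient descent (SVGD), and it makes the regression errors add up over time without being amplified.
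\end{abstract}

\noindent\textbf{Keywords:} Stein transport $\cdot$ Kernel ridge regression $\cdot$ Curse of dimensionality

\section{Introduction}

Reweighting prior samples is the simplest way to approximate a posterior, but it typically needs a number of samples exponential in the dimension \citep{bbl,cd}. The homotopy method \citep{daum,reich} tries to avoid this by moving the samples along a curve of tempered distributions. Its velocity field has to be estimated from the moving particles, so the question is whether this estimation brings the exponential cost back.

\citet{nusken} proposed to estimate the field by kernel ridge regression on a Stein equation, and called the resulting method \emph{Stein transport}. In his experiments the plain method loses accuracy as $d$ grows, whereas interleaving it with SVGD steps \citep{liuwang} gives good results in dimensions $50$ and $60$. He also derived a weighted variant, and asked for quantitative error bounds, for a systematic treatment of the weights, and for a principled form of the adjustment.

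Two obstacles stand in the way of a theory in high dimensions. First, the Stein equation has to be approximately solvable by a field of moderate norm in the reproducing kernel Hilbert space (RKHS), and the usual approximation bounds deteriorate exponentially with $d$. Second, the regression only sees the region that the particles currently occupy. A field can have zero residual at every particle and still miss almost all of the posterior (Remark~\ref{rem:hole}).

We overcome the second obstacle by giving the weighted regression an intercept with a small \emph{linear} penalty. This turns out to be an SVGD adjustment, computed within the linear system of the transport step. We overcome the first by dimension-free regularity estimates for the Stein equation, combined with a recent inequality of \citet{bk26}. A matching lower bound then gives the following picture.

\begin{result}
For well-conditioned log-concave posteriors with analytic potentials, the number of likelihood evaluations needed to construct a prior-to-posterior map with total variation error $\eps$ is
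\[
d^{\,\Theta(\log^2(d/\eps))}.
\]
Stein transport with capped weights and a penalised intercept attains this bound.
\end{result}

The precise statements are Theorems~\ref{thm:upper} and~\ref{thm:lower}. They cover finitely many particles and discrete time, and assume no sparsity, product structure, low rank or source condition. To our knowledge, the upper bound is the first total variation guarantee with subexponential dependence on $d$ for a noise-free kernel particle method on such a class.

\paragraph{Outline.} Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:scheme} defines the scheme. Section~\ref{sec:results} contains the results. We discuss earlier work in Section~\ref{sec:related} and limitations in Section~\ref{sec:conclusion}. The longer proofs are in the appendices.

\section{Tempered posteriors and the Stein equation}\label{sec:setting}

Let $\pi_0=e^{-V_0}$ be a prior density on $\R^d$ and $h$ a negative log-likelihood. For $t\in[0,1]$ put
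\[
V_t=V_0+th,\qquad \pi_t=Z_t^{-1}e^{-V_t},\qquad S_tv=\nabla\cdot v-\nabla V_t\cdot v .
\]
Thus $\pi_1$ is the posterior, $Z_1$ is the evidence, and $S_t$ is the Stein operator of $\pi_t$. We write $\pi(f)=\int f\,\mathrm d\pi$ and $\TV(\rho,\pi)=\sup_A|\rho(A)-\pi(A)|$. Single bars denote the Euclidean (Hilbert--Schmidt) norm of a tensor. The curve $(\pi_t)$ solves the continuity equation with velocity $v_t$ exactly when $v_t$ solves the \emph{Stein equation}
\begin{equation}\label{eq:stein}
S_tv_t=h-\pi_t(h).
\end{equation}

We look for $v_t$ in $\HH=\HH_k^d$, the $d$-fold product of the RKHS of a kernel $k$. The functional $v\mapsto S_tv(y)$ is represented in $\HH$ by
\[
\psi_t(y)=\nabla_yk(\cdot,y)-k(\cdot,y)\nabla V_t(y).
\]
Our main examples are the Gaussian kernel and its Taylor truncations,
\[
k_\infty(x,y)=e^{-|x-y|^2/2\sigma^2},\qquad
k_n(x,y)=e^{-(|x|^2+|y|^2)/2\sigma^2}\sum_{j=0}^n\frac{(x\cdot y)^j}{\sigma^{2j}j!}.
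\]
The space $\HH_{k_n}^d$ is contained isometrically in $\HH_{k_\infty}^d$. It consists of the fields $q\,e^{-|x|^2/2\sigma^2}$ with $q$ polynomial of degree at most $n$, and
\begin{equation}\label{eq:norm}
\big\|q\,e^{-|x|^2/2\sigma^2}\big\|_\HH^2=\sum_{j=0}^n\frac{\sigma^{2j}}{j!}|\nabla^jq(0)|^2 .
\end{equation}

\section{Kernel ridge regression with a tilted intercept}\label{sec:scheme}

The constant $\pi_t(h)$ in \eqref{eq:stein} is unknown, and \citet{nusken} replaces it by an average over the particles. In high dimensions this constant needs care.

\begin{remark}[Small residuals do not imply accuracy]\label{rem:hole}
Let $\pi_0=\mathcal N(0,I)$, $h=|x|^2/2$ and $A=\{|x|^2\ge3d/4\}$. Consider the radial field on $A$ that vanishes on $\partial A$ and solves $S_tv=h-c_t$, where $c_t=\pi_t(h\mid A)$. It transports $\pi_0(\cdot\mid A)$ along the curve $\pi_t(\cdot\mid A)$. Both $\pi_0(A^c)$ and $\pi_1(A)$ are exponentially small in $d$. Hence an ensemble of subexponential size sees no residual at any time, yet it ends up in a set of negligible posterior mass. The only symptom is that $c_t$ exceeds $\pi_t(h)$.
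\end{remark}

This suggests making the constant a free variable and charging for large values of it.

\begin{problem}[Tilted regression]\label{prob}
Given $t\in[0,1]$, parameters $\lambda,\mu>0$, and particles $X^i$ with weights $w^i\ge0$ for $i\in I$, put $a^i=\min(w^i,1)$. Minimise, over $(v,c)\in\HH\times\R$,
\begin{equation}\label{eq:objective}
\frac1{|I|}\sum_{i\in I}a^i\big(S_tv(X^i)-h(X^i)+c\big)^2+\lambda\|v\|_\HH^2+\mu c .
\end{equation}
\end{problem}

\begin{proposition}\label{prop:closed}
If some weight is positive, Problem~\ref{prob} has a unique solution. Its field is $v=|I|^{-1}\sum_ja^j\phi^j\psi_t(X^j)$, where $(\phi,c)$ solves the linear system
\begin{equation}\label{eq:linear}
\frac1{|I|}\sum_{j}\langle\psi_t(X^i),\psi_t(X^j)\rangle_\HH\,a^j\phi^j+\lambda\phi^i=h(X^i)-c,\qquad
\frac1{|I|}\sum_{j}a^j\phi^j=\frac{\mu}{2\lambda}.
\end{equation}
\end{proposition}

\begin{proof}
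The quadratic part of \eqref{eq:objective} is coercive on $\HH\times\R$, which gives existence and uniqueness. Define $\phi^i=-\lambda^{-1}(S_tv-h+c)(X^i)$. Stationarity in $v$ gives the formula for $v$, and substituting it into the definition of $\phi$ gives the first equation. Stationarity in $c$ gives the second.
\end{proof}

\paragraph{The algorithm.} Fix integers $N$ and $M$, and put $\tau=1/M$ and $t_n=n\tau$. Draw $X_0^1,\dots,X_0^N$ independently from $\pi_0$ and set $w_0^i=1$. For $n=0,\dots,M-1$, let $(v_n,c_n)$ solve Problem~\ref{prob} at time $t_n$ for the particles in an index set $I_n$. (If all their weights vanish, take $(v_n,c_n)=0$.) Then update every particle by
\begin{equation}\label{eq:update}
\begin{aligned}
X_{n+1}^i&=X_n^i+\tau v_n(X_n^i),\\
w_{n+1}^i&=w_n^i\exp\big(\tau c_n+V_{t_n}(X_n^i)-V_{t_{n+1}}(X_{n+1}^i)\big)\,\big|\det\big(I+\tau\nabla v_n(X_n^i)\big)\big| .
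\end{aligned}
\end{equation}
The outputs are a transport map and an estimate of the evidence,
\[
T=(\mathrm{id}+\tau v_{M-1})\circ\dots\circ(\mathrm{id}+\tau v_0),\qquad \widehat Z=\exp\Big(-\tau\sum_{n<M}c_n\Big).
\]
We call this \emph{tilted Stein transport} and analyse two versions of it.
\begin{itemize}
\item[(a)] \emph{Full ensemble.} The space $\HH$ has finite dimension, and every particle enters every regression.
\item[(b)] \emph{Batches.} The dimension of $\HH$ is arbitrary, and $I_0,\dots,I_{M-1}$ are fixed disjoint sets of size $\lfloor N/M\rfloor$.
\end{itemize}
Both are deterministic after the initial draw and use at most $N(M+1)$ evaluations of $(h,\nabla h)$. Applying $T$ to a new prior sample needs no further evaluation.

\paragraph{Comparison to weighted and adjusted Stein transport.} To first order in $\tau$, the weights in \eqref{eq:update} follow $\dot w^i=-\lambda\phi^iw^i$, which is the weighted dynamics of \citet[Section 4.2.1]{nusken}. Our changes to his weighted regression are the cap on the weights and the treatment of the intercept. SVGD corresponds to $a^j=\phi^j=1$. The second equation in \eqref{eq:linear} therefore says that, for unit weights, $v$ is $\mu/2\lambda$ times the SVGD field plus a field whose coefficients sum to zero.

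\section{Convergence in high dimensions}\label{sec:results}

\subsection{From regression error to posterior error}

Our first result needs no convexity. It uses only crude bounds, which we collect in one number $B$.

\begin{assumption}\label{ass}
For some $B\ge\max(d,2)$ the following hold.
\begin{enumerate}
\item The functions $V_0$ and $h$ are $C^2$. Their gradients at $0$ and the operator norms of their Hessians on $\R^d$ are bounded by $B$.
\item For all $t\in[0,1]$ we have $Z_t<\infty$ and $\pi_t(e^{|x|/B})\le2$.
\item Every $v\in\HH$ is $C^2$, with $|\nabla^jv(x)|\le B\|v\|_\HH$ for all $x$ and $j=0,1,2$. In version (a), also $\dim\HH\le B$.
\end{enumerate}
\end{assumption}

\begin{thm}[Errors are not amplified]\label{thm:stable}
There is an absolute constant $C$ with the following property. Let Assumption~\ref{ass} hold, let $\lambda\in(0,1]$ and $\mu=\eps\in(0,\frac1{64}]$, and suppose that
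\begin{equation}\label{eq:oracle}
\min_{u\in\HH}\Big(\|S_tu-h+\pi_t(h)\|_{L^2(\pi_t)}^2+\lambda\|u\|_\HH^2\Big)\le\eps^2\qquad\text{for all }t\in[0,1].
\end{equation}
Let $M\ge(B/\lambda\eps)^C$ and $N\ge M^C$. Then, with probability at least $1-N^{-1/2}$, the map $T$ is a diffeomorphism and
\[
\TV(T_\#\pi_0,\pi_1)\le16\eps,\qquad|\log\widehat Z-\log Z_1|\le24\eps .
\]
In version (a), for any fixed $1$-Lipschitz $f:\R^d\to[0,1]$, the event can be chosen so that also $|N^{-1}\sum_if(X_M^i)-\pi_1(f)|\le17\eps$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:stable}. The idea is to track the error $\Lambda$ in the log-evidence together with the mean $m$ of the weight deficit $(1-w)_+$. The first grows at rate $c-\pi_t(h)$, and the second at a rate bounded by the residual norm $\|r\|$. Optimality in \eqref{eq:objective} bounds $\|r\|^2+\eps(c-\pi_t(h))$ by $3\eps^2$. So $\Lambda+2m$ grows at rate $O(\eps)$, with no feedback from the error already made.
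\end{proof}

The left side of \eqref{eq:oracle} is the optimal value of the mean-field regression in \citet[Problem 2]{nusken}. It involves only the true tempered distributions. For example, if \eqref{eq:stein} has solutions of $\HH$-norm at most $A\ge1$, then $\lambda=\eps^2/A^2$ is admissible and the cost is polynomial in $A$, $B$ and $1/\eps$.

\subsection{A quasi-polynomial number of particles suffices}

For $j\ge2$ let
\[
[F]_j=\sup_{x\in\R^d}\ \sup_{|z|=1}\ |\nabla^{j-1}\partial_zF(x)|,
\]
where $\partial_z$ is the derivative in direction $z$. In particular $[F]_2$ is the largest operator norm of the Hessian. These seminorms do not grow with $d$ for sums such as $\sum_ig(x_i)$.

\begin{defn}\label{def:class}
Let $K\ge2$ and $\theta\ge1$. The class $\mathcal M_d(K,\theta)$ consists of the smooth models $(V_0,h)$ such that $\nabla^2V_t\succeq K^{-1}I$ for $t\in[0,1]$, and such that both $F=V_0$ and $F=h$ satisfy
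\[
|\nabla F(0)|\le K\sqrt d,\qquad[F]_j\le K^j(j!)^\theta\quad(j\ge2).
\]
\end{defn}

The case $\theta=1$ describes analytic potentials, and $\theta>1$ gives the larger Gevrey classes. The data may be informative in all $d$ directions. For instance, the class contains the model of Remark~\ref{rem:hole}, for which importance sampling needs $e^{\Omega(d)}$ samples \citep{cd}.

\begin{remark}[Logistic regression]
Take a standard Gaussian prior and $h(x)=\sum_{i\le n}g(b_i\cdot x)$ with $g(s)=\log(1+e^{-s})$. Let $D$ be the matrix with rows $b_i$, with the labels absorbed as signs. Then
\[
\nabla^{j-1}\partial_zh=\sum_ig^{(j)}(b_i\cdot x)\,(b_i\cdot z)\,b_i^{\otimes(j-1)} .
\]
The Gram matrix of the tensors $b_i^{\otimes(j-1)}$ is a principal submatrix of $(DD^\top)^{\otimes(j-1)}$. Also $|g'|\le1$ on the strip $|\operatorname{Im}s|\le\pi/2$, so $|g^{(j)}|\le j!$ on $\R$. Hence $[h]_j\le\|D\|_{\rm op}^j\,j!$, and $|\nabla h(0)|\le\|D\|_{\rm op}\sqrt n$. The model therefore lies in $\mathcal M_d(K,1)$, with $K$ depending only on upper bounds for $\|D\|_{\rm op}$ and $n/d$.
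\end{remark}

The next result takes the place of a source condition.

\begin{proposition}[Approximate solutions of the Stein equation]\label{prop:approx}
There are $c,C,C_0>0$, depending only on $K$ and $\theta$, such that the following holds for $d\ge2$ and $\sigma^2=C_0d$. For every model in $\mathcal M_d(K,\theta)$, every $t\in[0,1]$ and every integer $\ell\ge1$, some $u\in\HH_{k_{3\ell}}^d$ satisfies
\[
\|S_tu-h+\pi_t(h)\|_{L^2(\pi_t)}\le Cd\exp\big(-c\ell^{1/2\theta}\big),\qquad\|u\|_\HH\le d^{C\ell}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

\begin{thm}[Upper bound]\label{thm:upper}
Let $d\ge2$ and $\eps\in(0,\frac12]$. There are parameters $\ell,\lambda,\mu,M,N$, depending only on $K,\theta,d,\eps$, with
\[
N(M+1)\le d^{\,C\log^{2\theta}(d/\eps)},\qquad C=C(K,\theta),
\]
for which the following holds. Take $\sigma^2=C_0d$, and run version (a) with the kernel $k_{3\ell}$ or version (b) with the Gaussian kernel. Then for every model in $\mathcal M_d(K,\theta)$, with probability at least $1-\eps$,
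\[
\TV(T_\#\pi_0,\pi_1)\le\eps\qquad\text{and}\qquad|\log\widehat Z-\log Z_1|\le\eps .
\]
In version (a), the unweighted ensemble average of any fixed $1$-Lipschitz $f:\R^d\to[0,1]$ is within $\eps$ of $\pi_1(f)$ with probability at least $1-\eps$.
\end{thm}

\begin{proof}
Put $\mu=\eps'=\eps/64$. Choose $\ell=\lceil C'\log^{2\theta}(d/\eps)\rceil$ with $C'\ge1$ so large that the error in Proposition~\ref{prop:approx} is at most $\eps'/2$. With $C$ from that proposition and $\lambda=\frac12\eps'^2d^{-2C\ell}$, condition \eqref{eq:oracle} holds with $\eps'$ for both kernels.

We check Assumption~\ref{ass} with $B=d^{O(\ell)}$. The first item follows from Definition~\ref{def:class}, and the second from the moment bound \eqref{eq:moments} below. For the third, we may assume $\sigma\ge1$. The reproducing property then bounds all partial derivatives of order at most two of $f\in\HH_{k_\infty}$ by $\sqrt3\|f\|$. Finally, $\dim\HH_{k_{3\ell}}^d\le d(d+1)^{3\ell}$.

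Since $1/\eps\le e^\ell$, we have $B/\lambda\eps'\le d^{O(\ell)}$. Theorem~\ref{thm:stable} gives the claim.
\end{proof}

\begin{remark}[No variance collapse]
Let $\rho=T_\#\pi_0$ satisfy $\TV(\rho,\pi_1)\le\eps$. The measure $(\pi_1-\rho)_+$ is dominated by $\pi_1$ and has mass at most $\eps$. For affine $f$, Cauchy--Schwarz and \eqref{eq:CW} below give $\rho(f^2)\ge\pi_1(f^2)-\sqrt{\eps\,\pi_1(f^4)}\ge(1-C\sqrt\eps)\pi_1(f^2)$. Hence $\mathrm{Cov}(\rho)\succeq(1-C\sqrt\eps)\,\mathrm{Cov}(\pi_1)$, with $C$ absolute.
\end{remark}

\subsection{Optimality among all algorithms}

Consider any randomised algorithm that knows the prior, evaluates $(h,\nabla h)$ at $n$ adaptively chosen points, and returns a probability measure $\widehat\rho$. There is no limit on its computation. This covers every method that returns a transport map, a variational approximation or a generative model that can be used without further access to $h$.

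\begin{thm}[Lower bound]\label{thm:lower}
For $\theta\ge1$ there are $c,\eps_0,d_0>0$ with the following property. Let $d\ge d_0$ and $\exp(-d^{1/30\theta})\le\eps\le\eps_0$. Suppose that an algorithm achieves $\E\,\TV(\widehat\rho,\pi_1)\le\eps$ for all models in $\mathcal M_d(2,\theta)$ with standard Gaussian prior. Then
\[
n\ge d^{\,c\log^{2\theta}(d/\eps)} .
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Theorem~\ref{thm:upper}, applied with $\eps/2$, gives expected error at most $\eps$. The two exponents therefore agree up to a constant factor. At a small fixed accuracy and $\theta=1$, the cost is $d^{\Theta(\log^2d)}$.

\section{Related work}\label{sec:related}

\subsection{Kernel particle methods}

For Stein transport, \citet{nusken} proved that a single regression step is consistent, without a rate. Regression estimates for a conditional variant appear in \citet{augment}. Related unit-time schemes are due to \citet{mm} and \citet{wn}.

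For SVGD, \citet{bbg} bound the time-averaged kernel Stein discrepancy with polynomial dependence on $d$, but their Wasserstein rate has an exponent that decays with $d$. \citet{he} obtain Fisher information and Wasserstein bounds for the averaged law of regularised SVGD, under a source-type condition along the trajectory. \citet{chizat} prove local mean-field rates in strong norms for Riesz kernels on the torus, and \citet{banerjeekim} treat SVGD with added Langevin noise.

Several parts of our scheme are borrowed. A free intercept in Stein regression is the basis of control functionals \citep{oates}. Jacobian weights along a tempered flow are used by \citet{heng} and \citet{arbel}. Capping importance weights goes back at least to \citet{ionides}, and using each batch only once to drive the other particles is the device of \citet{das}. We have not seen the linear penalty on the intercept, or the estimate it yields, elsewhere.

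\subsection{Polynomial approximation and complexity}

\citet{zm} approximate triangular transport maps at dimension-free rates when the importance of the coordinates decays, which we do not assume. \citet{bk25} relate polynomial approximation under log-concave measures to regression with subexponential sample sizes. The sharp first-order approximation rate under strong log-concavity is established in \citet{jackson}. We need a higher-order form, Lemma~\ref{lem:jackson}. It follows quickly from the inequality and the iteration that \citet{bk26} use to prove the Kannan--Lov\'asz--Simonovits conjecture, and we claim no novelty for it. Our lower bound uses the Gaussian average-case method of information-based complexity \citep{tww}.

\section{Conclusion and limitations}\label{sec:conclusion}

A kernel homotopy method can avoid the exponential cost of reweighting on a broad class of non-Gaussian posteriors, and can do so with the optimal order of exponent.

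The results concern the tilted scheme with a fixed bandwidth. They do not cover the original algorithms of \citet{nusken} or the median heuristic. The constants in the exponent have not been optimised and are not meant as practical guidance. Also, Langevin methods draw individual samples from these posteriors at polynomial cost \citep{dalalyan}. This is consistent with Theorem~\ref{thm:lower}, because they return to the likelihood for every new sample. It remains open whether a kernel adapted to a parametric model, such as logistic regression, can make the cost of Stein transport polynomial. By Theorem~\ref{thm:stable}, it would be enough to verify \eqref{eq:oracle} with $B$ and $1/\lambda$ polynomial in $d/\eps$.

\begin{thebibliography}{99}\small
\bibitem[Arbel et al.(2021)]{arbel} M. Arbel, A. Matthews and A. Doucet. Annealed flow transport Monte Carlo. \emph{ICML}, 2021.
\bibitem[arXiv:2612.12733(2026)]{augment} Stein transport for generative data augmentation. arXiv:2612.12733.
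\bibitem[arXiv:2612.44755(2026)]{jackson} Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.
\bibitem[Balasubramanian and Kasiviswanathan(2026)]{bk26} K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.
\bibitem[Banerjee et al.(2025)]{bbg} S. Banerjee, K. Balasubramanian and P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. \emph{ICLR}, 2025.
\bibitem[Banerjee and Kim(2026)]{banerjeekim} S. Banerjee and D. Kim. Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827.
\bibitem[Bengtsson et al.(2008)]{bbl} T. Bengtsson, P. Bickel and B. Li. Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. \emph{IMS Collections} 2, 2008.
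\bibitem[Bizeul and Klartag(2025)]{bk25} P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
\bibitem[Chatterjee and Diaconis(2018)]{cd} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem[Chizat et al.(2026)]{chizat} L. Chizat, M. Colombo, R. Colombo and X. Fern\'andez-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456.
\bibitem[Dalalyan(2017)]{dalalyan} A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. R. Stat. Soc. B} 79, 2017.
\bibitem[Das and Nagaraj(2023)]{das} A. Das and D. Nagaraj. Provably fast finite particle variants of SVGD via virtual particle stochastic approximation. \emph{NeurIPS}, 2023.
\bibitem[Daum and Huang(2008)]{daum} F. Daum and J. Huang. Particle flow for nonlinear filters with log-homotopy. \emph{Proc. SPIE} 6969, 2008.
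\bibitem[He et al.(2026)]{he} Y. He, K. Balasubramanian, S. Banerjee and P. Ghosal. Finite-particle rates for regularized Stein variational gradient descent. arXiv:2602.05172.
\bibitem[Heng et al.(2021)]{heng} J. Heng, A. Doucet and Y. Pokern. Gibbs flow for approximate transport with applications to Bayesian computation. \emph{J. R. Stat. Soc. B} 83, 2021.
\bibitem[Ionides(2008)]{ionides} E. Ionides. Truncated importance sampling. \emph{J. Comput. Graph. Statist.} 17, 2008.
\bibitem[Liu and Wang(2016)]{liuwang} Q. Liu and D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. \emph{NeurIPS}, 2016.
\bibitem[Maurais and Marzouk(2024)]{mm} A. Maurais and Y. Marzouk. Sampling in unit time with kernel Fisher--Rao flow. \emph{ICML}, 2024.
\bibitem[N\"usken(2024)]{nusken} N. N\"usken. Stein transport for Bayesian inference. arXiv:2409.01464.
\bibitem[Oates et al.(2017)]{oates} C. Oates, M. Girolami and N. Chopin. Control functionals for Monte Carlo integration. \emph{J. R. Stat. Soc. B} 79, 2017.
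\bibitem[Reich(2011)]{reich} S. Reich. A dynamical systems framework for intermittent data assimilation. \emph{BIT} 51, 2011.
\bibitem[Traub et al.(1988)]{tww} J. Traub, G. Wasilkowski and H. Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press, 1988.
\bibitem[Wang and N\"usken(2024)]{wn} L. Wang and N. N\"usken. Measure transport with kernel mean embeddings. arXiv:2401.12967.
\bibitem[Zech and Marzouk(2022)]{zm} J. Zech and Y. Marzouk. Sparse approximation of triangular transports, part II: the infinite-dimensional case. \emph{Constr. Approx.} 55, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

Adding a constant to $h$ shifts each $c_n$ by that constant. It leaves the fields, the weights and $\widehat Z/Z_1$ unchanged, so we assume $h(0)=0$. Put $Q=B/\lambda\eps$. We write $\poly(s)$ for a quantity bounded by an absolute power of $s\ge2$. By Assumption~\ref{ass} there is $P=\poly(B)$, $P\ge2$, such that for all $t$ and $v$,
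\[
\|S_tv\|_{L^2(\pi_t)}\le P\|v\|_\HH,\qquad\|h\|_{L^2(\pi_t)}\le P,\qquad\|\nabla h\|_{L^2(\pi_t)}\le P .
\]
Set $A=6P/\sqrt\lambda$ and $R=2A^2$. We take $C$ large enough that $\tau BR\le\frac12$.

Call a history $\zeta=(v_j,c_j)_{j<n}$ \emph{admissible} if $\|v_j\|_\HH\le R$ and $|c_j|\le R$ for all $j<n$. Running \eqref{eq:update} with an admissible history from position $x$ and weight $1$ gives a position $T_n(x)$ and a weight $w_n(x)>0$. The map $T_n$ is a diffeomorphism, because $|\tau\nabla v_j|\le\frac12$. The factors in \eqref{eq:update} telescope, and a change of variables gives
\begin{equation}\label{eq:exact}
(T_n)_\#(w_n\pi_0)=e^{\Lambda_n}\pi_{t_n},\qquad\Lambda_n=\log Z_{t_n}+\tau\sum_{j<n}c_j .
\end{equation}

Let $G=\{|x|\le3B\log N\}$, so that $\pi_0(G^c)\le2N^{-3}$. Define
\[
a_n=1_G\min(w_n,1),\qquad m_n=1-\pi_0(a_n),
\]
and the population and empirical seminorms at step $n$,
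\[
\|F\|_*^2=\pi_0\big(a_n\,F^2\circ T_n\big),\qquad
\|F\|_N^2=\frac1{|I_n|}\sum_{i\in I_n}\big(a_n\,F^2\circ T_n\big)(X_0^i).
\]
Since $a_n\le w_n$, equation \eqref{eq:exact} implies
\begin{equation}\label{eq:dom}
\|F\|_*^2\le e^{\Lambda_n}\|F\|_{L^2(\pi_{t_n})}^2,\qquad\Lambda_n\ge\log(1-m_n).
\end{equation}

\begin{lemma}[Sampling error]\label{lem:sampling}
If $C$ is large enough, the following hold with probability at least $1-N^{-1/2}$. All $X_0^i$ lie in $G$. At every step $n<M$ at which the history of the algorithm is admissible,
\begin{equation}\label{eq:dev}
\big|\|F\|_N^2-\|F\|_*^2\big|\le\eps^2\quad\text{for all }F=S_{t_n}v+bh+c\text{ with }\|v\|_\HH,|b|,|c|\le R .
\end{equation}
In version (a), if the full history is admissible, then also $|N^{-1}\sum_if(X_M^i)-\pi_0(f\circ T)|\le\eps$.
\end{lemma}

\begin{proof}
The first statement fails with probability at most $2N^{-2}$. Let $\Xi=(\psi_{t_n},h,1)$, a function with values in $\HH\oplus\R^2$, and put
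\[
Y_\zeta(x)=a_n(x)\,(\Xi\otimes\Xi)(T_n(x)).
\]
For \eqref{eq:dev} it suffices that the average of $Y_\zeta(X_0^i)$ over $i\in I_n$ is within $\eta=\eps^2/3R^2$ of $\pi_0(Y_\zeta)$ in Hilbert--Schmidt norm.

Under an admissible history, points of $G$ stay in the ball of radius $3B\log N+BR$. By Assumption~\ref{ass}, on this ball $\Xi\otimes\Xi$ is bounded by, and Lipschitz with, some constant $\Gamma=\poly(Q\log N)$. In particular $|Y_\zeta|\le\Gamma$.

In version (b), the history before step $n$ is independent of $(X_0^i)_{i\in I_n}$. Conditionally on an admissible history, Chebyshev's inequality bounds the failure probability by $\Gamma^2/(\eta^2|I_n|)$. The sum over $n$ is at most $\poly(M\log N)/N$.

In version (a), we bound the deviation uniformly over admissible histories. One step of \eqref{eq:update} is a map
\[
(X_n,\log w_n,v_n,c_n)\mapsto(X_{n+1},\log w_{n+1}).
\]
After enlarging $\Gamma$, this map is $\Gamma$-Lipschitz for $X_n$ in the above ball and $\|v_n\|_\HH,|c_n|\le R$. Here we use the bound on $\nabla^2v_n$ and $\|(I+\tau\nabla v_n)^{-1}\|_{\rm op}\le2$. Moreover, $s\mapsto\min(e^s,1)$ is $1$-Lipschitz. By iteration, $\zeta\mapsto Y_\zeta(x)$ is $(2\Gamma)^{M+1}$-Lipschitz, uniformly in $x$.

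Admissible histories lie in a ball of radius $2MR$ in dimension at most $M(B+1)$. They therefore have a net of mesh $\frac\eta4(2\Gamma)^{-M-1}$ whose cardinality has logarithm at most $\poly(M\log N)$. At each net point, apply Hoeffding's inequality with tolerance $\eta/(2B+4)$ to each of the at most $(B+2)^2$ entries of $Y_\zeta$. A union bound over entries, net points and $n$ gives a failure probability of at most
\[
\exp\big(\poly(M\log N)-N/\poly(M\log N)\big).
\]
The same argument applies to the scalar function $1_G\,f\circ T_M$, with tolerance $\eps/2$; note that $\pi_0(G^c)\le\eps/2$. In both versions the total failure probability is below $N^{-1/2}$ when $N\ge M^C$ and $C$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
We work on the event of Lemma~\ref{lem:sampling}. We show by induction on $n\le M$ that the history before step $n$ is admissible and that
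\begin{equation}\label{eq:induction}
m_n\le16\eps,\qquad\Lambda_n+2m_n\le\eps+7\eps t_n .
\end{equation}
This holds for $n=0$, since $\Lambda_0=0$ and $m_0\le2N^{-3}$. Suppose that it holds for some $n<M$, and write $t=t_n$ and $(v,c)=(v_n,c_n)$. Then $m_n\le\frac14$ and $e^{\Lambda_n}\le2$.

\emph{Step 1: the basic inequality.} Let $u$ be the minimiser in \eqref{eq:oracle}, and put
\[
r_u=S_tu-h+\pi_t(h),\qquad r=S_tv-h+c,\qquad\delta=c-\pi_t(h).
\]
Both $\|u\|_\HH$ and $|\pi_t(h)|$ are at most $R$. So \eqref{eq:oracle}, \eqref{eq:dom} and \eqref{eq:dev} give $\|r_u\|_N^2+\lambda\|u\|_\HH^2\le3\eps^2$. Comparing the values of \eqref{eq:objective} at $(v,c)$ and at $(u,\pi_t(h))$ yields
\begin{equation}\label{eq:basic}
\|r\|_N^2+\lambda\|v\|_\HH^2+\eps\delta\le3\eps^2 .
\end{equation}

\emph{Step 2: admissibility.} By \eqref{eq:dev}, $\|1\|_N^2\ge1-m_n-\eps^2\ge\frac14$. By \eqref{eq:dom}, \eqref{eq:dev} and homogeneity, $\|S_tv'\|_N\le2P\|v'\|_\HH$ for all $v'\in\HH$. Let $y=(\|r\|_N^2+\lambda\|v\|_\HH^2)^{1/2}$. Since $\delta=r-r_u-S_t(v-u)$,
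\[
|\delta|\le2\big(\|r\|_N+2P\|v\|_\HH+\|r_u\|_N+2P\|u\|_\HH\big)\le A(y+1).
\]
Inserting this into \eqref{eq:basic} gives $y^2\le1+A(y+1)$, and hence $y\le A+1$. It follows that $\|v\|_\HH\le(A+1)/\sqrt\lambda\le R$ and $|c|\le A(A+2)+P\le R$. The extended history is thus admissible. Also \eqref{eq:dev} now applies to $r$, so $\|r\|_*\le\|r\|_N+\eps$.

\emph{Step 3: the increments.} Let $s=\log(w_{n+1}/w_n)$. Taylor's formula for $V_t$, $h$ and $\log\det$ in \eqref{eq:update} gives
\[
|s-\tau\,r\circ T_n|\le\tau^2\poly(Q)\,\big(1+|\nabla h|\circ T_n\big).
\]
We have $\min(we^s,1)\ge(1-|s|)\min(w,1)$ for all $w>0$ and $s\in\R$. By Cauchy--Schwarz and \eqref{eq:dom},
\begin{equation}\label{eq:dm}
m_{n+1}-m_n\le\pi_0(a_n|s|)\le\tau\big(\|r\|_N+\eps\big)+\tau^2\poly(Q).
\end{equation}
The first two derivatives of $\log Z_t$ are $-\pi_t(h)$ and $\mathrm{Var}_{\pi_t}(h)\le P^2$. Therefore
\begin{equation}\label{eq:dL}
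\Lambda_{n+1}-\Lambda_n\le\tau\delta+\tau^2P^2 .
\end{equation}
By \eqref{eq:basic},
\[
\delta+2\|r\|_N\le3\eps+2\|r\|_N-\|r\|_N^2/\eps\le4\eps .
\]
Adding \eqref{eq:dL} to twice \eqref{eq:dm} shows that $\Lambda+2m$ increases by at most $6\eps\tau+\tau^2\poly(Q)\le7\eps\tau$. This is the second bound in \eqref{eq:induction} for $n+1$.

Next, \eqref{eq:dm} and $\|r\|_N\le A+1$ give $m_{n+1}\le\frac14+\tau\,\poly(Q)\le\frac12$. On $[0,\frac12]$ we have $\log(1-m)\ge-\frac32m$, so \eqref{eq:dom} gives $\Lambda_{n+1}\ge-\frac32m_{n+1}$. Hence $\frac12m_{n+1}\le\Lambda_{n+1}+2m_{n+1}\le8\eps$. This completes the induction.

\emph{Step 4: conclusion.} We have $\Lambda_M=\log Z_1-\log\widehat Z$ and $-24\eps\le\Lambda_M\le8\eps$. Since $T$ is a bijection, \eqref{eq:exact} gives
\[
\TV(T_\#\pi_0,\pi_1)=1-\pi_0\big(\min(1,e^{-\Lambda_M}w_M)\big)\le m_M+\max(\Lambda_M,0).
\]
By \eqref{eq:induction}, the right side is at most $16\eps$ for either sign of $\Lambda_M$. The claim about $f$ now follows from Lemma~\ref{lem:sampling}.
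\end{proof}

\section{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

Fix $t$ and drop it from the notation. Unlabelled norms are those of $L^2(\pi)$, and $\|\cdot\|_s$ is the norm of $L^s(\pi)$. Constants $c,C$ depend only on $K$ and $\theta$ and may change from line to line.

We have $K^{-1}I\preceq\nabla^2V\preceq\beta I$ with $\beta=2^{\theta+1}K^2$, and the minimiser of $V$ has norm at most $2K^2\sqrt d$. By strong log-concavity, $\pi$ has Poincar\'e constant at most $K$, and
\begin{equation}\label{eq:moments}
\big\||x|\big\|_s\le C\sqrt{d+s}\qquad(s\ge1).
\end{equation}
We also use Bourgain's inequality for log-concave measures \citep[see][Proposition 2.3]{bk25}. For polynomials $p$ of degree at most $n$, and with an absolute constant,
\begin{equation}\label{eq:CW}
\|p\|_4\le C^n\|p\| .
\end{equation}
It extends to tensor-valued $p$, because $\|p\|_4^2\le\sum_i\|p_i\|_4^2$.

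\subsection{Two facts about polynomials}

\begin{lemma}\label{lem:jackson}
Let $f$ be smooth, with derivatives of orders $0,\dots,j$ in $L^2(\pi)$, and let $n\ge2j\ge2$. Then the $L^2(\pi)$-distance from $f$ to the polynomials of degree at most $n$ is at most $(C/n)^{j/2}\|\nabla^jf\|$.
\end{lemma}

\begin{proof}
We use the following result of \citet[inequality (1.5) and Section 5]{bk26}. Let $\nu=e^{-W}$ have mean zero and identity covariance. Suppose that $W$ is smooth, with bounded Hessian, derivatives of polynomial growth, and $\nabla^2W\succeq\kappa I$ for some $\kappa>0$. Let $\mathcal G_i$ be the space of mean-zero symmetric $i$-tensor fields in $L^2(\nu)$ whose distributional gradient is symmetric. Then every $U\in\mathcal G_{i+1}$ has a unique primitive $JU\in\mathcal G_i$, and $\|J\|^2\le1/\kappa$. Let $L$ send a constant symmetric tensor to its contraction with $x$ in one index. Then, on $\bigoplus_{i\ge0}\mathcal G_i$,
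\begin{equation}\label{eq:BK}
J^*J\le\omega(JJ^*+LL^*),\qquad\omega(s)=\frac{s}{1+\kappa s}.
\end{equation}

We first work in $L^2(\nu)$. Let $g$ be orthogonal to the polynomials of degree at most $n$, and put $g_i=(J^*)^ig\in\mathcal G_i$. For a constant tensor $U$ of order $i+1$, the function $J^iLU$ is a polynomial of degree at most $i+1$. Hence $L^*g_i=0$ for $i<n$. We claim that
\[
\|g_i\|^2\le\frac{\|g_{i-1}\|^2}{\kappa(n-i+1)}\qquad(1\le i\le n).
\]
For $i=n$ this is the bound on $\|J\|$. Let $i<n$, assume the claim for $i+1$, and suppose $g_i\ne0$. We have $\|g_i\|^2=\langle Jg_i,g_{i-1}\rangle$. Cauchy--Schwarz, \eqref{eq:BK} and Jensen's inequality for the concave increasing function $\omega$ give
\[
\frac{\|g_i\|^2}{\|g_{i-1}\|^2}\le\frac{\|Jg_i\|^2}{\|g_i\|^2}\le\omega\Big(\frac{\|g_{i+1}\|^2}{\|g_i\|^2}\Big)\le\omega\Big(\frac1{\kappa(n-i)}\Big)=\frac1{\kappa(n-i+1)} .
\]
This proves the claim. The function $f-J^j(\nabla^jf-\nu(\nabla^jf))$ is a polynomial of degree at most $j$. Therefore
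\[
\langle g,f\rangle=\langle g_j,\nabla^jf\rangle\le(2/\kappa n)^{j/2}\|g\|\,\|\nabla^jf\|,
\]
which is the asserted bound for $\nu$.

The covariance of $\pi$ lies between $\beta^{-1}I$ and $KI$, by the Cram\'er--Rao and Poincar\'e inequalities. Centring and whitening $\pi$ thus gives a measure $\nu$ as above, with $\kappa=1/K\beta$. This change of variables preserves degrees and multiplies $\|\nabla^jf\|$ by at most $K^{j/2}$.
\end{proof}

\begin{lemma}\label{lem:bernstein}
Tensor-valued polynomials of degree at most $n$ satisfy $\|\nabla p\|^2\le\beta n\|p\|^2$. Polynomial vector fields of degree at most $n$ satisfy $\|Sp\|^2\le\beta(n+1)\|p\|^2$.
\end{lemma}

\begin{proof}
For a polynomial vector field, two integrations by parts give
\[
\|Sp\|^2=\pi\big(\tr[(\nabla p)^2]+p\cdot\nabla^2V\,p\big)\le\|\nabla p\|^2+\beta\|p\|^2 .
\]
So the first bound implies the second in the same degree. The first is trivial for $n=0$. For scalar $p$ of degree $n\ge1$, the second bound in degree $n-1$ gives $\|\nabla p\|^2=-\langle p,S\nabla p\rangle\le\sqrt{\beta n}\,\|p\|\,\|\nabla p\|$. Summing over components completes the induction.
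\end{proof}

\subsection{Construction of the field}

\emph{Step 1: regularity of an exact solution.} By the Poincar\'e inequality and elliptic regularity, there is a smooth $\varphi$ with $S\nabla\varphi=h-\pi(h)$ and $\|\nabla\varphi\|\le K\|\nabla h\|\le C\sqrt d$. Put $\Phi_j=\nabla^j\varphi$. We claim that, for some $A=A(K,\theta)$,
\begin{equation}\label{eq:gevrey}
\|\Phi_j\|\le\sqrt d\,A^j(j!)^\theta\qquad(j\ge1).
\end{equation}
Suppose that this holds up to order $j$. Differentiating the equation $j$ times gives, componentwise,
\[
S\nabla\Phi_j=F_j:=\nabla^jh+\sum_{i=1}^j\binom ji\operatorname{Sym}\big(\nabla^{i+1}V\cdot\Phi_{j-i+1}\big),
\]
where the dot contracts one index and $\operatorname{Sym}$ is symmetrisation. Pointwise, $|\nabla^{i+1}V\cdot\Phi|\le[V]_{i+1}|\Phi|$, with no factor depending on $d$. Also $\|\nabla^jh\|\le C\sqrt d\,K^j(j!)^\theta$. In particular $F_j\in L^2(\pi)$.

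For a smooth compactly supported cutoff $\chi$,
\[
\|\nabla(\chi\Phi_j)\|^2=-\langle\chi^2\Phi_j,F_j\rangle+\big\||\nabla\chi|\,\Phi_j\big\|^2 .
\]
Let $\chi\uparrow1$ with $\nabla\chi\to0$ uniformly. By Fatou's lemma, $\|\Phi_{j+1}\|^2\le\|\Phi_j\|\,\|F_j\|$, and so $\|\Phi_{j+1}\|\le\|\Phi_j\|+\|F_j\|$. Since $\theta\ge1$,
\[
\binom ji\big((i+1)!\,(j-i+1)!\big)^\theta\le\big((j+1)!\,(i+1)\big)^\theta .
\]
Using $[V]_{i+1}\le2K^{i+1}((i+1)!)^\theta$, we obtain
\[
\frac{\|\Phi_{j+1}\|}{\sqrt d\,A^{j+1}((j+1)!)^\theta}\le\frac1A+\frac CA\Big(\frac KA\Big)^j+2K\sum_{i\ge1}(i+1)^\theta\Big(\frac KA\Big)^i .
\]
For large $A$ the right side is at most $1$, uniformly in $j$. This proves \eqref{eq:gevrey}.

\emph{Step 2: a polynomial solution.} Let $p_n$ be the $L^2(\pi)$-projection of $\nabla\varphi$ onto polynomial fields of degree at most $n$. For $1\le j\le n/2$, Lemma~\ref{lem:jackson} and \eqref{eq:gevrey} give
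\[
\|\nabla\varphi-p_n\|\le C\sqrt d\,\big(Cj^\theta/\sqrt n\big)^j .
\]
Take $j=\lfloor cn^{1/2\theta}\rfloor$ with $c$ small, and use the bound on $\|\nabla\varphi\|$ if this is zero. Then $\|\nabla\varphi-p_n\|\le C\sqrt d\exp(-cn^{1/2\theta})$.

By Lemma~\ref{lem:bernstein}, $\|S(p_{n+1}-p_n)\|\le\sqrt{\beta(n+2)}\,\|\nabla\varphi-p_n\|$, which is summable. Hence $Sp_n$ converges in $L^2(\pi)$. Its limit is $S\nabla\varphi$, because $p_n\to\nabla\varphi$ in distributions. Summing over $n\ge\ell$ shows that $p=p_\ell$ satisfies
\begin{equation}\label{eq:poly}
\|Sp-h+\pi(h)\|\le C\sqrt d\exp(-c\ell^{1/2\theta}),\qquad\|p\|\le C\sqrt d .
\end{equation}

\emph{Step 3: passage to the RKHS.} Put $y=|x|^2/2\sigma^2$ and $E(y)=\sum_{i\le\ell}y^i/i!$. Define $q=E(y)p$ and $u=qe^{-y}$. As $q$ has degree at most $3\ell$, we have $u\in\HH_{k_{3\ell}}^d$.

Now $p-u=\chi(y)p$, where $\chi(y)=\int_0^ye^{-s}s^\ell/\ell!\,\mathrm ds$. Both $\chi(y)$ and $\chi'(y)$ lie in $[0,y^\ell/\ell!]$. For $\sigma\ge1$ it follows that
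\[
|S(p-u)|\le C\,\frac{y^\ell}{\ell!}\,\big(\sqrt d+|x|\big)\big(|p|+|\nabla p|\big).
\]
By \eqref{eq:moments}, for $i\ge1$ and with $C$ independent of $C_0$,
\[
\Big\|\frac{y^i}{i!}\Big\|_8\le\Big(\frac{C(d+i)}{C_0\,d\,i}\Big)^i\le\Big(\frac{2C}{C_0}\Big)^i .
\]
By \eqref{eq:CW} and Lemma~\ref{lem:bernstein}, $\|p\|_4+\|\nabla p\|_4\le C^\ell\sqrt d$. H\"older's inequality with exponents $8,8,4$ gives $\|S(p-u)\|\le d\,(C/C_0)^\ell$. Fix $C_0\ge1$ so large that this is at most $de^{-\ell}$ and that $\|E(y)\|_4\le2$. Together with \eqref{eq:poly}, this proves the error bound.

\emph{Step 4: the norm.} Let $n=3\ell$. We have $\|q\|\le\|E(y)\|_4\|p\|_4\le C^\ell\sqrt d$. Iterating Lemma~\ref{lem:bernstein} gives
\[
\|\nabla^iq\|^2\le\beta^i\frac{n!}{(n-i)!}\|q\|^2\le C^n\,i!\,\|q\|^2 .
\]
Taylor's formula at $x$ gives $|\nabla^iq(0)|\le\sum_{j\le n-i}|\nabla^{i+j}q(x)|\,|x|^j/j!$. Average this with respect to $\pi$ over a ball $\{|x|\le C\sqrt d\}$ of mass at least $\frac12$, and use $(i+j)!\le2^n\,i!\,j!$. The result is
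\[
|\nabla^iq(0)|\le(C\sqrt d)^n\sqrt{i!}\,\|q\| .
\]
By \eqref{eq:norm}, $\|u\|_\HH^2\le(n+1)\sigma^{2n}(Cd)^n\|q\|^2\le d^{C\ell}$, since $d\ge2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\gamma=\mathcal N(0,I)$ and write $\pi^h$ for the posterior associated with $h$. We construct a Gaussian random likelihood that almost always lies in the class but cannot be identified from few evaluations. Throughout, $d$ is large in terms of $\theta$.

Let $\ell$ be the largest integer with $\theta(2\ell)^{1/2\theta}\le\frac18\log(d/\eps)$. The assumptions on $\eps$ give
\[
c\log^{2\theta}(d/\eps)\le\ell\le d^{1/12}.
\]
Put $q=\lfloor d^{1/12}\rfloor$, $b=q\ell\le d^{1/6}$ and $m=\lfloor d^{5/6}\rfloor$. Split the coordinates of $\R^b$ into $\ell$ groups of size $q$. Let $\Omega\subset\{0,1\}^b$ consist of the $q^\ell$ vectors with exactly one $1$ in each group. With independent standard Gaussian coefficients, define
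\[
f(x)=q^{-\ell/2}\sum_{\omega\in\Omega}\big(\xi_\omega\cos(\omega\cdot x)+\xi'_\omega\sin(\omega\cdot x)\big).
\]
Let $f_1,\dots,f_m$ be independent copies of $f$, acting on disjoint blocks of $b$ coordinates of $\R^d$, and set
\[
h=\frac{\alpha}{\sqrt m}\sum_{\nu=1}^mf_\nu,\qquad\alpha=C_1\eps .
\]
The absolute constant $C_1$ is chosen in Step 3, and $\eps_0$ is taken so small that $\alpha\le1$. For every $x$, the value $h(x)$ has law $\mathcal N(0,\alpha^2)$.

\emph{Step 1: the model lies in $\mathcal M_d(2,\theta)$ with probability at least $1-\eps$.} Consider the Hilbert-space-valued Gaussian field
\[
F(x)=\big((2\ell)^{-j/2}\nabla^jf(x)\big)_{j\ge1}.
\]
Since $|\omega|^2=\ell$, we have $\E|F(x)|^2=\sum_{j\ge1}2^{-j}=1$. Thus $|F(x)|^2$ is a convex combination of squared standard Gaussians, and Jensen's inequality gives $\E e^{|F(x)|^2/4}\le\sqrt2$. Shifting the index $j$ shows that $|\nabla F|^2\le2\ell|F|^2$. Hence $|F(x')|\le e\,|F(x)|$ whenever $|x-x'|\le(2\ell)^{-1/2}$.

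The field is $2\pi$-periodic, and $[0,2\pi]^b$ has a net of this mesh with at most $d^{\,b}$ points. A union bound over the net and the blocks shows that
\[
\sup_x|\nabla^jf_\nu(x)|\le e\,d^{1/6}(2\ell)^{j/2}\qquad\text{for all }\nu\text{ and all }j\ge1,
\]
except with probability at most $\sqrt2\,d^{\,b+1}\exp(-d^{1/3}/4)\le\eps$.

On this event $|\nabla h(0)|\le\sqrt d$. For $j\ge2$ the tensor $\nabla^jh$ is block diagonal, so $[h]_j$ is at most the largest norm of a block. This gives $[h]_j\le4\alpha d^{-1/4}(2\ell)^{j/2}$. With $s=(2\ell)^{1/2\theta}$ we have
\[
(2\ell)^{j/2}=s^{j\theta}\le(j!\,e^s)^\theta\le(j!)^\theta(d/\eps)^{1/8}.
\]
Therefore $[h]_j\le4C_1d^{-1/8}(j!)^\theta\le2^{-\theta-1}(j!)^\theta$. In particular $[h]_2\le\frac12$, and the model is in the class.

\emph{Step 2: few evaluations leave much of the variance.} Let $\Sigma$ be the covariance operator of $h/\alpha$ on the complex space $L^2(\gamma)$. It is the average, over the blocks, of the operators with kernels $q^{-\ell}\sum_\omega e^{\pm\mathrm i\omega\cdot(x-x')}$, taken with both signs. Since $\gamma(e^{\mathrm i(x_1-x_2)})=e^{-1}$, each of these operators has the same nonzero eigenvalues as the Gram matrix $H^{\otimes\ell}$, where
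\[
H=q^{-1}\big((1-e^{-1})I+e^{-1}\mathbf 1\mathbf 1^\top\big)\in\R^{q\times q}.
\]
The matrix $H$ has one eigenvalue $p\le\frac12$. Its other eigenvalues are at most $1/q$ and sum to $1-p$. So the eigenvalues of $H^{\otimes\ell}$ that are at most $q^{-\ell/2}$ have sum at least $\mathbb P(\mathrm{Bin}(\ell,1-p)\ge\ell/2)\ge\frac12$. Averaging the corresponding spectral parts gives an operator $\Sigma'$ with
\[
0\preceq\Sigma'\preceq\Sigma,\qquad\tr\Sigma'\ge\tfrac12,\qquad\|\Sigma'\|_{\rm op}\le q^{-\ell/2}.
\]

Suppose for a contradiction that $n(d+1)+1\le\frac14q^{\ell/2}$. Condition on the internal randomness of the algorithm and on the answers it receives. Each query reveals $d+1$ linear functionals of $h$, which are determined by the earlier answers. By successive conditioning, $h$ is conditionally Gaussian with covariance $\alpha^2\Sigma_*$, where $\Sigma-\Sigma_*$ has rank at most $n(d+1)$.

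Let $h'$ be a conditionally independent copy of $h$. Put $g=h-\gamma(h)$ and $g'=h'-\gamma(h')$. Let $\Pi$ be the projection onto the functions orthogonal to both the constants and the range of $\Sigma-\Sigma_*$. The conditional mean of $\|g-g'\|^2_{L^2(\gamma)}$ is at least
\[
2\alpha^2\tr(\Pi\Sigma_*\Pi)=2\alpha^2\tr(\Pi\Sigma\Pi)\ge2\alpha^2\Big(\tfrac12-\big(n(d+1)+1\big)q^{-\ell/2}\Big)\ge\frac{\alpha^2}2 .
\]

\emph{Step 3: the two posteriors are far apart.} In this step $\|\cdot\|_r$ is the norm of $L^r(\mathbb P\otimes\gamma)$. Step 2 gives $\|g-g'\|_2^2\ge\alpha^2/2$. Since $h'$ has the same law as $h$, we also have $\|g-g'\|_4\le4\|h\|_4\le6\alpha$. By H\"older's inequality,
\[
\|g-g'\|_1\ge\frac{\|g-g'\|_2^3}{\|g-g'\|_4^2}\ge c_2\alpha
\]
for an absolute constant $c_2>0$.

Let $z=\gamma(e^{-g})\ge1$, so that $\mathrm d\pi^h/\mathrm d\gamma=e^{-g}/z$. The functions $e^{-g}-e^{-g}/z$ and $e^{-g}-1+g$ are nonnegative, and each has integral $z-1$. Hence $\mathrm d\pi^h/\mathrm d\gamma$ is within $2(z-1)$ of $1-g$ in $L^1(\gamma)$. Each $g(x)$ is a centred Gaussian of variance at most $4\alpha^2$, so $\E z\le e^{2\alpha^2}$. For small $\eps_0$ it follows that
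\[
2\,\E\,\TV(\pi^h,\pi^{h'})\ge c_2\alpha-4(e^{2\alpha^2}-1)\ge\tfrac12c_2\alpha .
\]

On the other hand, $(h',\widehat\rho)$ has the same law as $(h,\widehat\rho)$. Step 1 and the assumed accuracy therefore give
\[
\E\,\TV(\pi^h,\pi^{h'})\le2\,\E\,\TV(\widehat\rho,\pi^h)\le4\eps .
\]
With $C_1=17/c_2$ the last two displays contradict each other. Thus $n(d+1)+1>\frac14q^{\ell/2}$. Since $\ell\to\infty$ as $d\to\infty$, this implies $n\ge d^{\ell/50}$ for large $d$, which proves the theorem. \qed

\end{document}
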